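# Limits of Convexifying Sparse Interpolation with Infinitely Wide Neural Networks: A Lower Bound for Every Weight Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Haupt seek sparse leaky ReLU interpolants by minimizing an atomic norm, and observe that the solutions depend on the constraint placed on the weights and biases. We determine how much a better constraint can help in the worst case. The constraint may be any set of neurons, chosen with full knowledge of the inputs. We construct $N$ inputs in dimension $O_\varepsilon(\log N)$ such that, for every constraint, some labels generated by two neurons force more than $N^{1-\varepsilon}$ neurons in every solution within a prescribed factor of optimal. This is nearly sharp, since $N$ neurons always suffice. In the plane we obtain $\Omega(N^{1/3})$, with an extension to binary classification. No such bound holds for one neuron or for scalar inputs.

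## I. Introduction

Wide neural networks can fit a data set in many ways, and penalties on their weights are used to choose among the fits. For a single hidden layer, the usual penalties amount to an $\ell_1$ norm over normalized neurons. They are therefore often regarded as convex substitutes for the neuron count.

Kumar and Haupt [1] develop this view in the atomic norm framework of [2]. They give finite convex programs for two normalizations, one bounding the weights and one bounding weights and biases jointly. Their experiments show that the two have different solution sets, and that solutions of equal norm can have different numbers of linear pieces. One may then ask whether some other normalization makes the convex problem a reliable way to find sparse networks.

We show that none does, even if it is tailored to the inputs. For labels that two neurons interpolate, the convex problem can require $\Omega(N^{1/3})$ neurons in the plane (Theorem 1) and $N^{1-o(1)}$ neurons in dimension $N^{o(1)}$ (Theorem 2). These bounds use no complexity assumptions, and they also hold for approximate minimizers.

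Finally, we treat binary classification (Theorem 3), and give examples showing that two neurons and two dimensions are needed.

### A. Problem Statement

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ be distinct, and fix $\alpha\ne1$. Write $\sigma(x)=h(x)x$, where $h(x)=1$ for $x>0$ and $h(x)=\alpha$ otherwise. We identify a neuron $(\mathbf w,b)$ with the affine function $g(\mathbf x)=\mathbf w^T\mathbf x+b$, and put
$$\mathbf a(g)=[\sigma(g(\mathbf x_1))\ \dots\ \sigma(g(\mathbf x_N))]^T.$$
For a set $\mathcal W$ of neurons, the problem studied in [1] is
$$\|\mathbf y\|_{\mathcal W}=\inf\Big\{\|\mu\|_{TV}:\ \mathbf y=\int_{\mathcal W}\mathbf a(g)\,d\mu(g)\Big\}.\tag{1}$$
A measure $\mu=\sum_{j=1}^m v_j\delta_{g_j}$ is a network with $m$ neurons and norm $\sum_j|v_j|$. The sets used in [1] are $\{\|\mathbf w\|_2\le1\}$ and $\{\|[\mathbf w,b]\|_2\le1\}$.

We call $\mathcal W$ *admissible* if its vectors $\mathbf a(g)$ span $\mathbb R^N$, so that (1) is feasible for all labels. We assume nothing else about it. By duality,
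$$\|\mathbf y\|_{\mathcal W}=\max_{\boldsymbol\lambda\in\mathcal B}\boldsymbol\lambda^T\mathbf y,\qquad \mathcal B=\{\boldsymbol\lambda:|\boldsymbol\lambda^T\mathbf a(g)|\le1\ \ \forall g\in\mathcal W\},\tag{2}$$
and $\mathcal B$ is compact, convex and symmetric.

**Definition 1.** The inputs are *$(m,K)$-hard* if, for every admissible $\mathcal W$, there is a label vector $\mathbf y$ such that:

- some network with two neurons interpolates $\mathbf y$;
- every feasible $\mu$ in (1) with at most $m$ neurons has $\|\mu\|_{TV}>K\|\mathbf y\|_{\mathcal W}$.

Thus $\mathcal W$ may depend on the inputs but not on the labels. Hardness is preserved when the inputs are embedded in a higher dimension, since neurons can be restricted to the original space.

## II. Related works

Convex formulations of wide networks go back to [3], [4], and finite programs were derived in [1], [5]. Finite support of minimizers is studied in [6], [7]. For scalar inputs with a free affine term, minimum norm solutions include a sparsest interpolant [8], and penalizing the biases selects one under a condition on the data [9]. Recovery of certain planted networks from random inputs is proved in [10], [11].

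Known negative results concern particular norms. Labels from one neuron need not have a one-neuron minimizer [12], and ridge functions are suboptimal for parity labels [13]. Recent work seeks the sparsest network through nonconvex penalties [14] or exact optimization [15]. Other normalizations appear in weighted variation spaces [16] and in batch normalization [17], which depends on the inputs. To our knowledge, no earlier lower bound holds for all normalizations.

Several of our ingredients are borrowed. Close atoms of opposite sign are a familiar obstruction in super-resolution [18], [19]. The planar construction starts from Elekes's point-line configuration [20]. The high dimensional one uses real Reed–Solomon codes and random restrictions of threshold functions, an idea from circuit complexity (see [21]).

## III. Main Results

### A. Reduction to a Geometric Condition

Our labels will be steps across a hyperplane, placed so that a small network can fit them only with large coefficients on neurons near that hyperplane. A tailored $\mathcal W$ could make those neurons cheap. We prevent this by providing so many hyperplanes that they cannot all be cheap.

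Write points of $\mathbb R^d$, $d\ge2$, as $(u,t,\mathbf x')$. A *unit form* is a function $e=e_0+e_1u$ with $e_0^2+e_1^2=1$. For an affine function $z$, define the step
$$S_{z,e}=e\cdot h(z).$$
Two neurons compute this step on any finite set. Indeed, subtract a small positive constant from $z$ to obtain $\tilde z$ with no zeros on the set and with $h(\tilde z)=h(z)$ there. For small $\kappa>0$ we then have $S_{z,e}=(\sigma(\tilde z+\kappa e)-\sigma(\tilde z))/\kappa$ on the set.

A neuron is *$\beta$-near* $z$ if it equals $\kappa z'$, where $\kappa\in\mathbb R$ and each coefficient of $z'$ is within $\beta$ of that of $z$. Otherwise it is *$\beta$-far* from $z$.

**Definition 2.** Points $\mathbf p_1,\dots,\mathbf p_n$ with distinct first coordinates $u_1,\dots,u_n$ are *$m$-rigid* if there are $\delta>0$ and a finite set $Z$ of functions
$$z=t-\rho_zu+(\text{an affine function of }\mathbf x')$$
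with the following properties.

- **(R1)** Each of the $n+1$ components of $\mathbb R\setminus\{u_1,\dots,u_n\}$ contains at least three distinct slopes $\rho_z$.
- **(R2)** For every $\beta>0$ there are points $\tilde{\mathbf p}_i$ within $\beta$ of $\mathbf p_i$ for which the following holds. Given $z\in Z$, a unit form $e$, and a network $f$ of at most $m$ neurons, all $\beta$-far from $z$, some index $i$ satisfies
$$|z(\tilde{\mathbf p}_i)|\le\beta,\qquad |f(\tilde{\mathbf p}_i)-S_{z,e}(\tilde{\mathbf p}_i)|\ge\delta.$$

We place three thin copies of a rigid set at the corners of a triangle, each pointing at the next. Identify $\mathbb R^d$ with
$$\{(\chi_0,\chi_1,\chi_2,\boldsymbol\zeta):\chi_0+\chi_1+\chi_2=1,\ \boldsymbol\zeta\in\mathbb R^{d-2}\}.$$
For $\eta>0$ and $k\in\mathbb Z/3$, define an affine bijection $\Phi_k(u,t,\mathbf x')$ by
$$\chi_{k+1}=\eta u,\qquad\chi_{k+2}=\eta^2t,\qquad\boldsymbol\zeta=\eta^2\mathbf x'.$$
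*Copy $k$* consists of the points $\Phi_k(\mathbf p_i)$. The copies are disjoint for small $\eta$. Let $\mathbf a^\pm_{k,z}\in\mathbb R^{3n}$ be the activation vector of $\pm z\circ\Phi_k^{-1}$ on all three copies.

**Lemma 1.** *Assume (R1). For all sufficiently small $\eta$:*

*(a) For each two-dimensional subspace $E\subset\mathbb R^{3n}$, there is a pair $(k,z)$ such that neither $\mathbf a^+_{k,z}$ nor $\mathbf a^-_{k,z}$ is orthogonal to $E$.*

*(b) For each $\boldsymbol\lambda\ne0$, there is a pair with $\boldsymbol\lambda^T\mathbf a^+_{k,z}\ne0$. If $\alpha\ne0$, the pair can be chosen so that also $\boldsymbol\lambda^T\mathbf a^-_{k,z}\ne0$.*

*Proof.* By substitution, the values of $\eta z\circ\Phi_k^{-1}$ at the $i$th points of copies $k$, $k+1$ and $k+2$ are respectively
$$O(\eta),\qquad u_i-\rho_z+O(\eta),\qquad\eta^{-1}-u_i+O(\eta).$$
Consider a sequence $\eta\to0$ and vectors $\boldsymbol\lambda^\eta\to\boldsymbol\lambda$, with entries indexed by copy and point. Put
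$$F_k^\pm(\rho)=\sum_i\lambda_{k+1,i}\,\sigma(\pm(u_i-\rho)),\qquad B_k^\eta=\sum_i\lambda^\eta_{k+2,i}(\eta^{-1}-u_i).$$
Then
$$\begin{aligned}\eta(\boldsymbol\lambda^\eta)^T\mathbf a^+_{k,z}&=F_k^+(\rho_z)+B_k^\eta+o(1),\\ \eta(\boldsymbol\lambda^\eta)^T\mathbf a^-_{k,z}&=F_k^-(\rho_z)-\alpha B_k^\eta+o(1).\end{aligned}\tag{3}$$
Both $F_k^\pm$ are continuous and affine on each interval in (R1). Their slopes jump by $(1-\alpha)\lambda_{k+1,i}$ at $u_i$, and their difference is affine on $\mathbb R$.

Suppose that, for every $\eta$ in the sequence and every $(k,z)$, at least one left side in (3) is zero. Pass to a subsequence on which $B_k^\eta\to B_k\in[-\infty,\infty]$ for each $k$. There are two cases.

*If $B_k$ is finite*, then at every $\rho_z$ one of $F_k^++B_k$ and $F_k^--\alpha B_k$ vanishes. By (R1), on each interval one of them vanishes twice, and hence identically. So on each interval $F_k^++B_k$ equals either zero or the affine difference of the two functions. A continuous function of this kind has at most one kink. Thus $\boldsymbol\lambda$ has at most one nonzero entry on copy $k+1$.

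*If $B_k$ is infinite*, the second left side must eventually vanish for every $z$. This forces $\alpha=0$ and $F_k^-\equiv0$. Thus $\boldsymbol\lambda$ vanishes on copy $k+1$.

It follows that each copy carries at most one nonzero entry. If copy $k+2$ carries one, then $B_k$ is infinite, so copy $k+1$ carries none. Any two copies are cyclically consecutive. Hence $\boldsymbol\lambda$ has at most one nonzero entry in total, and none if $\alpha\ne0$. Moreover, if the first left side in (3) always vanishes, then each $B_k$ is finite and $F_k^++B_k\equiv0$, so $\boldsymbol\lambda=0$.

If (b) failed along a sequence $\eta\to0$, a convergent subsequence of unit counterexamples would contradict these conclusions. If (a) failed for planes $E^\eta$, take a limit plane $E$ and a vector $\boldsymbol\lambda\in E$ with at least two nonzero entries. Its projections onto $E^\eta$ give the same contradiction. ∎

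The next lemma isolates all that we need to know about $\mathcal W$. Let $\Pi_E$ denote orthogonal projection onto $E$.

**Lemma 2.** *For admissible $\mathcal W$ and $N\ge2$, there are a vector $\boldsymbol\phi$, a two-dimensional subspace $E$, and $M\ge0$ such that*
$$\|\mathbf y\|_{\mathcal W}\le M\|\mathbf y\|_2\ \ \text{for }\mathbf y\perp\boldsymbol\phi,\qquad M\|\Pi_E\mathbf a(g)\|_2\le3\ \ \text{for }g\in\mathcal W.$$

*Proof.* Let $\boldsymbol\phi$ be a longest vector of $\mathcal B$. Choose $\boldsymbol\psi\in\mathcal B$ to maximize the length $M$ of its component $\boldsymbol\psi^\perp$ orthogonal to $\boldsymbol\phi$. The first inequality follows from (2). If $M=0$, any $E$ will do.

Otherwise let $E=\operatorname{span}(\boldsymbol\phi,\boldsymbol\psi)$. We have $\boldsymbol\psi^\perp=\boldsymbol\psi-c\boldsymbol\phi$ with $|c|\le1$, and $M\le\|\boldsymbol\phi\|_2$. So $\mathcal B$ contains $\pm\boldsymbol\psi^\perp/2$ and $\pm M\boldsymbol\phi/\|\boldsymbol\phi\|_2$. It therefore contains the disc of radius $M/3$ in $E$, which gives the second inequality. ∎

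**Proposition 1.** *If $\mathbb R^d$ contains an $m$-rigid set of $n$ points, then for every $K\ge1$ it contains an $(m,K)$-hard set of $3n$ inputs.*

*Proof.* Fix $\eta$ as in Lemma 1. The set of two-dimensional subspaces is compact. So there is $c>0$ such that every such $E$ admits a pair $(k,z)$ with $\|\Pi_E\mathbf a^\pm_{k,z}\|_2\ge2c$ for both signs. Below, constants $C$ may depend on the rigid set, $\eta$ and $\alpha$, but not on $\beta$ or $\mathcal W$.

Choose a small $\beta$, and take as inputs the $3n$ points $\Phi_k(\tilde{\mathbf p}_i)$. Given $\mathcal W$, obtain $\boldsymbol\phi,E,M$ from Lemma 2, and then $(k,z)$ as above. Use $\Phi_k^{-1}$ as coordinates, so that the $k$th perturbed copy is $\{\tilde{\mathbf p}_i\}$.

Let $\mathbf y$ list the values of $S_{z,e}$ on all inputs. It is linear in $(e_0,e_1)$, so some unit form makes $\mathbf y\perp\boldsymbol\phi$. Two neurons interpolate these labels, and
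$$\|\mathbf y\|_{\mathcal W}\le CM.\tag{4}$$
Applying (R2) to $f=0$ shows that $\mathbf y\ne0$. This settles the case $M=0$, so assume $M>0$.

Let $g=\kappa z'\in\mathcal W$ be $\beta$-near $z$. The vectors $\mathbf a(\pm z')$ are within $C\beta$ of $\mathbf a^\pm_{k,z}$. For small $\beta$, positive homogeneity gives $\|\Pi_E\mathbf a(g)\|_2\ge c|\kappa|$. By Lemma 2,
$$|\kappa|\le3/(cM).\tag{5}$$

Now let $\mu$ be feasible with at most $m$ neurons. Apply (R2) to the subnetwork of its $\beta$-far neurons. At the resulting point, the near neurons must contribute at least $\delta$ in absolute value. Each near neuron has $|z'|\le C\beta$ at that point, so its output is at most $C\beta/M$ in absolute value by (5). Therefore
$$\|\mu\|_{TV}\ge\delta M/(C\beta).$$
By (4), this exceeds $K\|\mathbf y\|_{\mathcal W}$ once $\beta$ is small enough, independently of $\mathcal W$. ∎

To verify (R2) we use second differences. A *crossing triple* for $z$ consists of collinear points with $z(\mathbf x_-)<0=z(\mathbf x_0)<z(\mathbf x_+)$. For any collinear triple with $\mathbf x_0=\omega\mathbf x_++(1-\omega)\mathbf x_-$ and $0<\omega<1$, set
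$$\Delta f=\omega f(\mathbf x_+)+(1-\omega)f(\mathbf x_-)-f(\mathbf x_0).$$
The following facts are immediate.

- **(T1)** If $g$ has no zero on the segment $[\mathbf x_-,\mathbf x_+]$, then $\Delta\sigma(g)=0$.
- **(T2)** On a crossing triple, $\Delta S_{z,e}=(1-\alpha)\omega\,e(\mathbf x_+)$.
- **(T3)** If $|\Delta f|\ge2\delta$, then $|f|\ge\delta$ at one of the three points.
- **(T4)** Given finitely many distinct values of $u$, there is $c>0$ such that each unit form has $|e|\ge c$ at all but at most one of them.

### B. A Lower Bound in the Plane

**Lemma 3.** *For each integer $L\ge3$, the plane contains an $(L-2)$-rigid set of $3600L^3$ points.*

*Proof.* Put $P=200L$ and $R=3LP$. Consider the integer points $(i,j)$ with $0\le i<3L$ and $0\le j<2R$. Consider also the lines $j=pi+q$ with integers $0\le p<P$ and $0\le q<R$. Each line contains one point of every column. Apply the projective map
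$$u=\frac{j+2R^2}{R-i},\qquad t=\frac1{R-i},$$
which sends segments in $\{i<R\}$ to segments. The line $(p,q)$ becomes
$$t=\frac{u+p}{2R^2+pR+q}.$$

We have $u(i,2R)\le u(i+1,0)$. So in lexicographic order the values of $u$ increase by at least $1/R$ at each step. They lie in an interval of length $6LR/(R-3L)\le12L$. Extend it by $1/R$ at each end to an interval $J$ of length at most $13L$.

The slopes are the reciprocals of $PR$ consecutive integers in $[2R^2,3R^2]$. Their gaps therefore differ by a factor less than 3. Replacing $t$ by $At+Bu$ sends each slope $\rho$ to $A\rho+B$. Choose $A,B$ so that the extreme slopes become the endpoints of $J$. Every gap is then at most
$$39L/(PR-1)<1/(4R).$$
Each open subinterval of $J$ of length $1/R$ now contains three slopes, which proves (R1).

For (R2), move $(i,j)$ to $(i,\ j+\epsilon((i\bmod3)-1))$ before applying these maps. On each line, the points from columns $3l,3l+1,3l+2$ become a crossing triple. As $\epsilon\to0$, the segments of these $L$ triples converge to disjoint closed segments of the line.

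Fix $\beta$. For small $\epsilon$, a neuron that is $\beta$-far from $z$ has a zero on at most one of the $L$ segments for $z$. Otherwise, normalize the coefficients of a sequence of counterexamples and take a limit as $\epsilon\to0$. The limit vanishes at two points of the line, so it is a nonzero multiple of $z$. The counterexamples would then eventually be $\beta$-near.

By (T1), a network of at most $L-2$ far neurons has $\Delta f=0$ on at least two triples. By (T2), (T4) and continuity in $\epsilon$, one of these has $|\Delta S_{z,e}|\ge2\delta$, with $\delta>0$ independent of $\beta$. Now (T3) gives (R2). ∎

Combining Lemma 3 with Proposition 1 gives our first result.

**Theorem 1.** *For all $d\ge2$, $K\ge1$ and integers $L\ge3$, there are $N=10800L^3$ inputs in $\mathbb R^d$ that are $(L-2,K)$-hard.*

Note that the bound $\Omega(N^{1/3})$ does not deteriorate with $K$. Only the positions of the inputs depend on it.

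### C. A Nearly Linear Lower Bound

The planar proof finds a triple that no far neuron cuts. We now allow far neurons to cut every triple, and show that they still cannot produce the correct second differences. We use two known facts.

**Fact A** (see [22]). A nonzero multilinear polynomial $Q$ of degree at most $j$ is nonzero on at least a $2^{-j}$ fraction of $\{0,1\}^k$.

Consequently $|Q|\ge c\max|Q|$ on at least that fraction, where $c=c(k,j)>0$. To see this, note that the $\lceil2^{k-j}\rceil$th largest value of $|Q|$ is positive and continuous on the compact set of such polynomials with $\max|Q|=1$.

**Fact B** ([23, Appendix A]). Suppose a class of sets has at most $G$ traces on any $2q$ points, and $q\ge8/p$. Then $q$ independent samples miss some member of probability at least $p$ with probability at most $2G\,2^{-pq/2}$. The required measurability holds for the semialgebraic classes used below.

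Take integers $q\ge16$ and $r\ge1$ with $r^2\le\ell:=\log_2q$. Put
$$s=\lceil3\ell/r^2\rceil,\qquad D=2^{r^2}s,\qquad j=\lceil(\ell+3)/r\rceil,$$
$$\gamma=2^{-r-1},\qquad\tau=(48qD2^j)^{-1}.$$
These choices give $j\le D-s$ and
$$\binom Ds\ge q^3\ge9q^2+3,\qquad(2\gamma)^j\le\frac1{8q},\qquad\gamma^s2^{-j-1}\ge q^{-12/r}.\tag{6}$$
The last inequality uses $(r+1)s\le8\ell/r$ and $j+1\le4\ell/r$. We work in dimension $d=D+1$, with points $(u,\mathbf x)$ and $\mathbf x\in\mathbb R^D$.

*Hyperplanes.* For a polynomial $\theta$ of degree at most $s-2$, let $\mathbf c(\theta)=(\theta(1),\dots,\theta(D))$. For each $s$-element set $I\subset\{1,\dots,D\}$, let $z_I$ be the linear form on $\mathbb R^D$ given by the divided difference at the nodes $I$. It has support exactly $I$ and annihilates every $\mathbf c(\theta)$. By polynomial interpolation, each vector in $\ker z_I$ is uniquely of the form $\mathbf c(\theta)+\boldsymbol\nu$ with $\boldsymbol\nu_I=0$.

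No two of these forms are proportional. So for generic $\mathbf k_1,\mathbf k_2\in\mathbb R^D$, we can rescale them to have $z_I(\mathbf k_2)=1$, and the numbers $\rho_I=-z_I(\mathbf k_1)$ are then distinct. Define coordinates $(u,t,\mathbf x')$ by $\mathbf x=u\mathbf k_1+t\mathbf k_2+\mathbf x'$, with $\mathbf x'$ in a fixed complement of $\mathbb R\mathbf k_2$. Then $z_I=t-\rho_Iu+z_I(\mathbf x')$, as Definition 2 requires.

By (6), we can choose $3q^2$ real numbers with at least three slopes $\rho_I$ in every complementary interval. Group them into $q^2$ consecutive triples $u_-<u_0<u_+$, called *slots*.

*Points.* Draw the following independently:

- a uniformly random slot;
- the coefficients of $\theta$, and numbers $U_1,\dots,U_D$, uniformly from $[0,1]$;
- fair bits $\xi_1,\dots,\xi_D$;
- a mark *fine* for each coordinate, with probability $2\gamma$.

Put $\nu_l=\tau U_l\xi_l$ if coordinate $l$ is fine, and $\nu_l=U_l$ otherwise. Let $\mathbf x=\mathbf c(\theta)+\boldsymbol\nu$. For $\epsilon>0$, the random triple is
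$$\big(u,\ \mathbf x+\epsilon(u-u_0)\mathbf k_2\big),\qquad u\in\{u_-,u_0,u_+\}.\tag{7}$$
It is a crossing triple for $z_I$ whenever $z_I(\mathbf x)=0$. Call it a *witness* for $(I,e,f)$ if $z_I(\mathbf x)=0$ and $|\Delta(f-S_{z_I,e})|\ge2\delta$.

**Lemma 4.** *There is $\delta>0$ such that the following holds for every $\beta>0$ and all sufficiently small $\epsilon$. For every $I$, every unit form $e$, and every network $f$ of at most $q$ neurons, all $\beta$-far from $z_I$, the triple (7) is a witness with probability at least $q^{-12/r}$.*

*Proof.* Condition on every $l\in I$ being fine with $\xi_l=0$. This event has probability $\gamma^s$ and implies $z_I(\mathbf x)=0$. By (T2),
$$Q=\Delta f-(1-\alpha)\omega\,e(u_+)$$
equals $\Delta(f-S_{z_I,e})$. Regard $Q$ as a function of the bits $(\xi_l)_{l\notin I}$, determined by the other random variables. We show that $Q$ is likely to have low degree and to be large at one vertex.

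*Step 1: $\deg Q\le j$ with probability at least $3/4$.* Consider a neuron $g=w_0u+\mathbf w^T\mathbf x+b$. Let $J$ index the $j$ largest values of $|w_l|$ outside $I$, and let $w_*$ be the smallest of these values. If $w_*=0$, then $g$ depends on at most $j$ bits, so assume $w_*>0$.

Except with probability $(2\gamma)^j$, some $l\in J$ is not fine. Let $g^J$ be the value of $g$ with all bits outside $J$ set to zero. It depends on at most $j-1$ bits, and $|g-g^J|\le D\tau w_*$.

Given the marks, one of the three points, and an assignment of the bits in $J$, the value $g^J$ equals $w_lU_l$ plus an independent term. So $|g^J|\le D\tau w_*$ has probability at most $2D\tau$. By a union bound, except with probability $6D\tau2^j$, we have
$$\sigma(g)=h(g^J)\,g$$
at all three points and for all assignments. Since $g$ is affine in the bits, this expression has degree at most $j$. Summed over the neurons, the failure probabilities are at most $q\big((2\gamma)^j+6D\tau2^j\big)\le1/4$.

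*Step 2: $|Q(1,\dots,1)|\ge c'$ with probability at least $3/4$,* where $c'>0$ depends only on $\alpha$ and the slots. With all bits outside $I$ set to one, $\mathbf x$ has a density on $\ker z_I$.

First let $\epsilon=0$, and let $g$ be any neuron that is not a multiple of $z_I$. It has a zero on the segment of (7) with probability at most $q^{-2}$. Indeed, if $w_0\ne0$, then for each $\mathbf x$ this happens for at most one slot. If $w_0=0$, then $g$ does not vanish identically on $\ker z_I$, so the probability is zero.

For small $\epsilon$, the probability is at most $2q^{-2}$ uniformly over $\beta$-far neurons. Otherwise, take normalized counterexamples converging to some $g$ as $\epsilon\to0$. The limit is not a multiple of $z_I$. Having a zero on the segment is a closed condition in $(g,\epsilon)$, so the reverse Fatou lemma contradicts the case $\epsilon=0$.

By (T1), we now have $\Delta f=0$ except with probability $2/q$. By (T4), $|e(u_+)|$ is bounded below except on one slot. Since $2/q+q^{-2}\le1/4$, the claim follows.

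Both steps succeed with probability at least $1/2$. When they do, Fact A gives $|Q|\ge2\delta:=c(D-s,j)c'$ on a $2^{-j}$ fraction of the cube. The witness probability is therefore at least $\gamma^s2^{-j-1}$, and (6) applies. ∎

**Lemma 5.** *There is an absolute constant $0<c\le1$ such that $\mathbb R^{D+1}$ contains an $m$-rigid set of $3q$ points whenever*
$$1\le m\le\frac{c\,q^{1-12/r}}{D\ell}.\tag{8}$$

*Proof.* Fix $\beta$, and take $\epsilon$ small enough for Lemma 4 and so that $\epsilon|u_\pm-u_0|\le\beta$ in every slot. Draw $q$ independent triples. Their slots are distinct with probability greater than $1/2$.

We count the traces of the witness sets on $2q$ given triples, for networks of at most $m$ neurons. There are at most $2^D$ choices of $I$. There are at most $(6q+1)^{m(d+1)}$ activation patterns on the $6q$ points. Given both, each $\Delta(f-S_{z_I,e})$ is linear in $m(d+1)+2$ parameters: the coefficients of $e$, and those of the neurons multiplied by their output weights. The comparisons with $\pm2\delta$ then have at most $(4q+1)^{m(d+1)+2}$ outcomes. Hence $\log_2G=O(mD\ell)$.

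Apply Fact B with $p=q^{-12/r}$. For small $c$, with probability greater than $1/2$, the sample contains a witness for every $(I,e,f)$ in which $f$ has at most $m$ neurons, all $\beta$-far from $z_I$. So some sample has this property and also has distinct slots. By (T3), its points satisfy the inequalities in (R2).

Finally, let $\beta\to0$. The samples are bounded, so along a subsequence their slots are fixed and their points converge. The limit points have distinct first coordinates and satisfy (R1). For any given $\beta$, a sufficiently late sample supplies the points $\tilde{\mathbf p}_i$ in (R2). ∎

**Theorem 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently large $N$, all $d\ge C_\varepsilon\log N$ and all $K\ge1$, some set of at most $N$ inputs in $\mathbb R^d$ is $(N^{1-\varepsilon},K)$-hard.*

*There is also an absolute constant $C$ such that, when $d\ge\exp(C\log^{2/3}N)$, the bound $N^{1-\varepsilon}$ can be replaced by $N\exp(-C\log^{2/3}N)$.*

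*Proof.* Apply Lemma 5 and Proposition 1 with $q=\lfloor N/9\rfloor$. Note that $D\le2^{r^2+2}\ell$. For the first claim, take $r=\lceil24/\varepsilon\rceil$. Then $D=O_\varepsilon(\log N)$, and the right side of (8) eventually exceeds $N^{1-\varepsilon}$. For the second, take $r=\lfloor\ell^{1/3}\rfloor$. Both $D\ell$ and $q^{12/r}$ are then $2^{O(\ell^{2/3})}$. ∎

Note that no lower bound can exceed $N$. If a feasible network has more than $N$ neurons, their activation vectors are linearly dependent. Moving the output weights along a dependence removes a neuron without increasing the norm. So in dimension $\exp(C\log^{2/3}N)$, the best choice of $\mathcal W$ improves this elementary worst-case guarantee by at most a factor $N^{o(1)}$, even for labels generated by two neurons.

## IV. An Extension to Binary Classification

For labels $y_i\in\{\pm1\}$, the problem in [1] is
$$\inf\|\mu\|_{TV}\quad\text{s.t.}\quad y_i\int_{\mathcal W}\sigma(g(\mathbf x_i))\,d\mu(g)\ge1\ \ \text{for all }i.\tag{9}$$
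Binary labels cannot in general be made orthogonal to $\boldsymbol\phi$, so we use part (b) of Lemma 1.

**Theorem 3.** *For all $K\ge1$ and integers $L\ge3$, there are $10800L^3$ inputs in the plane with the following property. Let $\mathcal W$ be admissible, and suppose that $\alpha\ne0$ or $\mathcal W=-\mathcal W$. Then there are labels, correctly classified by three neurons, for which every feasible $\mu$ in (9) with fewer than $L$ neurons has norm greater than $K$ times the optimal value.*

*Proof.* Use the inputs of Theorem 1, with $\beta$ small. Let $\boldsymbol\phi$ be a longest vector of $\mathcal B$, and put $M=\|\boldsymbol\phi\|_2$. For all labels, the value of (9) is at most $\|\mathbf y\|_{\mathcal W}\le M\sqrt N$. The claim is trivial if $M=0$, so assume $M>0$.

By Lemma 1(b) and compactness, some pair $(k,z)$ has $|\boldsymbol\phi^T\mathbf a^+_{k,z}|\ge cM$, with $c>0$ independent of $\beta$ and $\mathcal W$. If $\alpha\ne0$, we can require the same of $\mathbf a^-_{k,z}$. Work in the coordinates of copy $k$. As in (5), every $\beta$-near neuron $\kappa z'\in\mathcal W$ has $|\kappa|\le C/M$. In the symmetric case this follows by considering $|\kappa|z'\in\mathcal W$.

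Label an input $+1$ if $z$ vanishes there, and $-1$ otherwise. For large $A$, the function $1-A|z|$ classifies these labels with margin one. It uses three neurons, since $|z|=(\sigma(z)+\sigma(-z))/(1-\alpha)$.

Any feasible network has $\Delta f\le-2$ on each of the $L$ crossing triples for $z$. If it has fewer than $L$ neurons, one of these segments contains no zero of a far neuron. The near neurons alone must produce that second difference, so $2\le C\beta\|\mu\|_{TV}/M$. Taking $\beta$ small proves the claim. ∎

## V. Examples

The following elementary examples explain the form of our statements.

*A fixed constraint is easier to defeat.* Let $y_i=i\bmod2$ and $\mathbf x_i=(i,\epsilon y_i)$. One neuron, with weight $(0,1/\epsilon)$, interpolates these data. Under either constraint in [1], a network that ignores the second coordinate interpolates them with norm independent of $\epsilon$. Optimal networks thus have bounded Lipschitz constants. For small $\epsilon$ they must oscillate along the first axis, and so have at least $N-2$ neurons. However, rescaling the second coordinate removes this obstruction. Theorems 1 and 2 exclude every repair of that kind.

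*One neuron can always be recovered.* Take $\mathcal W=\{g:\|\mathbf a(g)\|_2\le1\}$, a normalization of the type used in [11], [17]. Then $\|\mathbf y\|_{\mathcal W}\ge\|\mathbf y\|_2$. If one neuron generates $\mathbf y$, it attains equality.

*Scalar inputs admit a good constraint.* For $x_1<\dots<x_N$, take $\mathcal W=\{1\}\cup\{x-x_i:i<N\}$. Its activation vectors form a basis, and the unique feasible network joins the data points by line segments. That network has a kink at an interior $x_i$ only if every interpolating network has one in $(x_{i-1},x_{i+1})$. Each kink lies in at most two such intervals. Labels generated by $k$ neurons therefore give a solution with at most $2k+2$.

## VI. Conclusions and Future Directions

For labels generated by $k$ neurons in $\mathbb R^d$, a constraint chosen from the inputs can guarantee a solution of size independent of $N$ exactly when $k=1$ or $d=1$. In all other cases the worst-case size is polynomial in $N$, and in logarithmic dimension it is nearly linear. Guarantees for (1) must therefore use assumptions on the data, as in [10], [11], or let the constraint depend on the labels.

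Three questions remain open. In fixed dimension $d\ge2$, we have not determined the correct growth between $N^{1/3}$ and $N$. Our inputs contain collinear triples and widely separated scales, and we do not know what the best constraint achieves on random inputs. Finally, we have no nearly linear bound for classification, because Lemma 4 relies on prescribed values of the second differences.
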